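# Sharp Bounds on the Price of Pairwise Demographic Parity in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy an ordinal predictor loses by satisfying pairwise demographic parity (DP). Our main result concerns linear threshold models that predict $k$ labels equally often, for $m$ groups with arbitrary densities on $\mathbb R^d$. Let $c=\binom m2-\binom{(m-\lfloor k/2\rfloor)_+}{2}$. An exactly fair model exists whenever $d>c$. If the target weight vector is a centered Gaussian, its expected squared distance to the fair weight vectors is at most the sum of the $c$ largest eigenvalues of its covariance. Both statements are sharp for all $m$, $k$ and $d$. The first generalizes the ham sandwich theorem, and both follow from a waist inequality that involves the Lagrangian Grassmannian. For uniformly random targets and regular features, we also determine the worst-case expected loss in mean absolute error, up to constant factors, for every fairness tolerance up to $1/8$. Finally, for arbitrary tasks, randomized predictors and $k\to\infty$, we find the fraction of the gain over a constant predictor that exact pairwise DP can always retain: it is $1-1/\sqrt2$.

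## 1 INTRODUCTION

Many predictions about people are grades on an ordered scale, such as credit ratings or assessments of job applicants. Kleindessner et al. (2022) proposed pairwise fairness notions for this setting. Pairwise DP asks that a random member of one group be graded above a random member of another as often as below. They train a linear threshold model in two steps, first a fair score and then fair thresholds. They leave open what the best accuracy-vs-fairness trade-off is, for a given model class and in principle, and whether optimizing score and thresholds jointly would help.

Pairwise DP is a system of $\binom m2$ non-convex equations, and a priori its only solutions among linear threshold models could be the constant predictors. We show that its worst-case cost is exactly that of an explicit number of linear equations. Our **contributions** are as follows. The first three concern deterministic linear threshold models that do not see the protected attribute, with targets that predict all labels equally often.

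- We determine the price of exact pairwise DP, measured in weight space, in the worst case over populations and on average over any centered Gaussian family of targets (Sec. 3.1).
- For uniformly random targets and regular features, we determine the worst-case trade-off between mean absolute error and fairness up to constant factors, for tolerances $\varepsilon\le 1/8$ (Sec. 3.2).
- We show that insisting on an exactly fair score can force a constant predictor even when joint optimization loses little on average. We also characterize the polynomial fairness notions that can always be satisfied in high dimension by equally large groups (Sec. 3.3).
- For arbitrary tasks and randomized predictors, we determine the worst-case trade-off for $\varepsilon\le1/9$, up to a term of lower order in $k$ (Sec. 3.4).

## 2 SETUP & FAIRNESS NOTION

**Populations and Models.** A *population* consists of $m\ge2$ groups with positive weights and feature distributions $P_1,\dots,P_m$ on $\mathbb R^d$ that have densities. Their weighted mixture is the *pooled* distribution $P$. Labels lie in $[k]$ with $k\ge2$, and we put $h=\lfloor k/2\rfloor$. A *linear threshold model* with direction $w\ne0$ is
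$$f(x)=1+\#\{j: w\cdot x>\theta_j\},\qquad -\infty\le\theta_1\le\dots\le\theta_{k-1}\le\infty .$$
We write $f_w$ for the model whose thresholds are the $j/k$-quantiles of $w\cdot x$ under $P$. It is unique up to null sets and predicts each label with probability $1/k$.

Let $D(f,f')=\mathbb E_P|f(x)-f'(x)|$. Whatever the true labels $y$ are, the mean absolute errors satisfy $\mathrm{MAE}(f)-\mathrm{MAE}(f')\le D(f,f')$, with equality if $y=f'(x)$.

**Pairwise DP.** For independent $x_a\sim P_a$ and $x_b\sim P_b$, let
$$\Omega_{ab}(f)=\mathbb P[f(x_a)>f(x_b)]-\mathbb P[f(x_a)<f(x_b)],\qquad \text{DP-viol}(f)=\max_{a,b}|\Omega_{ab}(f)|.$$
Pairwise DP means $\text{DP-viol}(f)=0$. Standard DP means that all groups have the same distribution of predictions. The $\varepsilon$-fair weight vectors form the closed symmetric cone
$$Z_\varepsilon=\{0\}\cup\{w\ne0:\text{DP-viol}(f_w)\le\varepsilon\}.$$

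**Symplectic Coordinates.** For $p\in\mathbb R^k$ and $l\in[h]$, put
$$\mu_l(p)=p(l)+p(k+1-l),\qquad o_l(p)=p(k+1-l)-p(l),\qquad e_l(p)=\tfrac12\mu_l(p)+\sum_{l<j<k+1-l}p(j).$$
Let $p_a$ be the distribution of $f(x_a)$. Let $E$ and $O$ be the $m\times h$ matrices with rows $e(p_a)$ and $o(p_a)$. Then
$$\Omega=OE^\top-EO^\top. \tag{1}$$
To see this, center the labels at $0$. Then $\operatorname{sgn}(\xi-\xi')$ equals $\operatorname{sgn}\xi$ if $|\xi|>|\xi'|$, equals $-\operatorname{sgn}\xi'$ if $|\xi|<|\xi'|$, and equals the average of these two if $|\xi|=|\xi'|$. Taking expectations gives (1).

So pairwise DP says that the vectors $(e(p_a),o(p_a))$ span an isotropic subspace of the symplectic space $\mathbb R^{2h}$. Equivalently, they lie in a common *Lagrangian* subspace, that is, an isotropic subspace of dimension $h$. Replacing $f_w$ by $f_{-w}=k+1-f_w$ replaces $(E,O)$ by $(E,-O)$.

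## 3 THE PRICE OF PAIRWISE DP

All proofs are in Appendix A.

### 3.1 Exact Fairness

Define
$$c=c(m,k)=\begin{cases}mh-\binom{h+1}{2}&\text{if } h<m,\\[2pt] \binom m2&\text{if } h\ge m.\end{cases}$$
This agrees with the formula in the abstract. We draw the target $w^*$ from $N(0,\Sigma)$, where $\Sigma$ is arbitrary and may depend on the population. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_i=0$ for $i>d$. If the features have identity second moment, then $|w-w^*|^2$ is the mean squared change of the score.

**Theorem 1 (Price of exact pairwise DP).**

*(a) For every population, $Z_0$ contains a nonzero vector if $d>c$, and in all dimensions*
$$\mathbb E\,\operatorname{dist}(w^*,Z_0)^2\le\lambda_1+\dots+\lambda_c .$$
*For $\varepsilon>0$, both statements hold for $Z_\varepsilon$ with $c$ replaced by $c_\varepsilon=\min\{c,\ m\lceil1/\varepsilon\rceil\}$.*

*(b) For every linear subspace $U\subseteq\mathbb R^d$ of codimension $\min\{c,d\}$, there is a population with equal group weights, $P=N(0,I)$ and $Z_0=U$. Hence both statements on $Z_0$ are sharp, for every $\Sigma$.*

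For $k=2$ we have $c=m-1$, and the existence statement is the ham sandwich theorem. For $m=20$ and $k=5$, the $190$ equations of pairwise DP cost as much as $37$ linear ones. For $\Sigma=I$, the worst-case relative price is exactly $\min\{1,c/d\}$.

Two odd maps of $w$ have zero sets inside $Z_0$. One is $\Omega$, with $\binom m2$ components. The other consists of $m-1$ rows of $O$, with $(m-1)h$ components. For $2\le h\le m-2$, the number $c$ is smaller than both; for $m=k=10$ it is $35$, while both counts are $45$. We reach $c$ by treating the Lagrangian subspace as an additional unknown, using the following tool.

Let $W$ be a finite-dimensional real vector space with a linear involution $\tau$. Let $\mathcal L$ be a $\tau$-invariant compact submanifold, without boundary, of a Grassmannian of subspaces of $W$. We say that $(W,\tau,\mathcal L)$ has *index* $r\ge 1$ if there are a point $z_0=\tau z_0$ and a linear map $A:\mathbb R^r\to W$ with $\tau A=-A$ such that the section
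$$\mathbb R^r\times\mathcal L\ni(y,L)\longmapsto (z_0+Ay)\bmod L\ \in W/L \tag{2}$$
has exactly one zero, and its derivative there is an isomorphism.

**Theorem 2 (Waist inequality).** *Let $(W,\tau,\mathcal L)$ have index $r<d$. Let $z:\mathbb R^d\setminus\{0\}\to W$ be continuous with $z(-w)=\tau z(w)$, and put $Z=\{w:z(w)\in L\text{ for some }L\in\mathcal L\}$. Then $Z\neq\emptyset$. For $g\sim N(0,I)$ and every $d\times d$ matrix $B$, the expectation $\mathbb E\inf_{w\in Z}|B(g-w)|^2$ is at most the sum of the $r$ largest eigenvalues of $B^\top B$.*

Odd maps to $\mathbb R^r$ are the case $W=\mathbb R^r$, $\tau=-I$, $\mathcal L=\{\{0\}\}$, with $z_0=0$ and $A=I$.

### 3.2 The Trade-Off with the MAE

We now measure the loss in labels, and the fair model may use any thresholds. For a unit vector $v$, let
$$\operatorname{price}_\varepsilon(v)=\inf\{D(f,f_v): f\text{ a linear threshold model with DP-viol}(f)\le\varepsilon\}.$$
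Call a population *$\kappa$-regular* if
$$P\big[\mathbb 1\{u\cdot x>\theta\}\ne\mathbb 1\{v\cdot x>\theta\}\big]\le\kappa|u-v|$$
for all unit vectors $u,v$ and all $\theta$. This restricts only the pooled distribution. It holds with $\kappa=1/2$ if $P$ is rotation invariant.

**Theorem 3 (Accuracy-vs-fairness trade-off).** *Let $d\ge2$, $0\le\varepsilon\le1/8$ and $\kappa\ge1/2$. Let $v$ be uniform on the unit sphere, and put*
$$\Psi=k\cdot\min\left\{1,\ \Big(\frac md\Big)^{1/3},\ \sqrt{\frac{m\cdot\min\{m,k,1/\varepsilon\}}{d}}\right\},$$
*where $1/0=\infty$. For an absolute constant $C$, the supremum over $\kappa$-regular populations satisfies*
$$\Psi/C\ \le\ \sup\ \mathbb E\operatorname{price}_\varepsilon(v)\ \le\ C\kappa\Psi .$$

In particular, exact fairness costs $o(k)$ on average as soon as $d/m\to\infty$. The cube root comes from leaving some labels unused.

### 3.3 Should the Score Be Fair, and Is Pairwise DP Special?

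**Proposition 1 (Fair scores are more expensive).** *For every subspace $U$ of codimension $\min\{\binom m2,d\}$, there is a population with equal group weights and $P=N(0,I)$ in which the score $w\cdot x$ satisfies pairwise DP exactly when $w\in U$.*

Take $d=\binom m2$. A method that insists on an exactly fair score must then return a constant, which is at distance $D\ge k/8$ from every $f_v$. By Theorem 3, joint optimization achieves exact fairness on the same population at expected distance $O(km^{-1/3})$. Kleindessner et al. (2022, Lemma 1) give examples in which a fair score helps compared with an unconstrained one. Proposition 1 shows that it can be far worse than a jointly optimized one.

Call $(p_1,\dots,p_m)$ *palindromic* if $p_a(j)=p_a(k+1-j)$ for all $a,j$ and the average of the $p_a$ is uniform.

**Proposition 2 (Dichotomy for fairness notions).** *Consider equal group weights and a fairness notion defined by polynomial equations in $(p_1,\dots,p_m)$. If every palindromic tuple satisfies it, then the statements on $Z_0$ in Theorem 1(a) hold for this notion with $(m-1)h$ in place of $c$. Otherwise, in every dimension there is a population in which no $f_w$ satisfies it.*

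Pairwise DP is of the first kind. For $k\ge3$, standard DP is of the second.

### 3.4 Arbitrary Tasks and Arbitrary Predictors

We now drop the model class and the averaging. A randomized predictor uses independent randomness for different inputs. The *gain* $G(f)$ is the MAE of the best constant minus the MAE of $f$.

**Theorem 4 (Worst-case trade-off in principle).** *Let $0\le\varepsilon\le1/9$ and $q=1-\sqrt{(1-\varepsilon)/2}$.*

*(a) For every distribution of $(x,y)$ and every predictor $f_0$, there is a randomized post-processing $f$ of $f_0$ with $G(f)\ge q\,G(f_0)-O(\sqrt k)$. It satisfies $\text{DP-viol}(f)\le\varepsilon$ for all choices of groups simultaneously.*

*(b) For every $q'>q$ there is $\beta>0$ such that, for all odd $k\ge3$, some distribution with three groups has the following property. The best predictor has gain $\beta(k-1)$, while every randomized predictor with $\text{DP-viol}\le\varepsilon$ has gain at most $q'\beta(k-1)$.*

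The post-processing mixes $f_0$ with a nearly constant predictor that reverses the order of $f_0$. That this works is also a warning about what pairwise DP permits.

### 3.5 Limitations

- Theorems 1 and 3 average over targets. For a single target, a fair linear score may retain nothing, as Theorem 1(b) shows for $\Sigma$ of rank one.
- Our targets predict all labels equally often. Some symmetry of this kind is needed. For $k=2$ and an acceptance rate outside $\{0,1/2,1\}$, the groups $N(0,I)$ and $N(0,4I)$ admit no exactly fair linear threshold model.
- The lower bound of Theorem 3 uses very small groups.
- Theorems 1 to 3 give no efficient algorithm. We do not treat pairwise equal opportunity.

## 4 RELATED WORK

**Pairwise Fairness.** Pairwise notions were developed for ranking and regression by Beutel et al. (2019), Kallus and Zhou (2019), Narasimhan et al. (2020) and Vogel et al. (2021). Kleindessner et al. (2022) adapted them to ordinal regression. Their experiments include mixtures of a predictor with the best constant, which Theorem 4(a) modifies. For standard DP and unrestricted regression functions that see the group, the price of fairness is given by a Wasserstein barycenter problem (Chzhen et al., 2020; Le Gouic et al., 2020). Jo et al. (2022) use the Borsuk–Ulam theorem to find perfectly fair binary linear classifiers.

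**Waists and Mass Partitions.** Hubard and Soberón (2024) extend the ham sandwich theorem (Stone and Tukey, 1942) to bisections by parallel hyperplanes, which is a different condition from ours. The scheme of our proof of Theorem 2, with binary partitions into nearly flat convex cells, is due to Gromov (2003); see also Klartag (2017).

The closest earlier result is that of Akopyan and Karasev (2018). They prove a waist inequality for non-isotropic Gaussians, and one for zero sets of odd maps (their Theorem 4.1). Combined with the odd maps in Sec. 3.1, the latter yields our bound on $Z_0$ when $\Sigma=I$ and either $h=1$ or $h\ge m-1$. We borrow their centrally symmetric partitions and their form of test map. We add the moving subspaces $L$, which give the sharp count in the remaining cases. Their theorems bound the measure of every neighborhood. We bound only a second moment, which allows a short martingale argument for flatness.

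## 5 DISCUSSION & FUTURE WORK

For linear threshold models and Gaussian targets, the worst population for exact pairwise DP is one in which fairness is a linear condition of codimension $c(m,k)$. Two questions seem most pressing. The first is algorithmic. Already for $k=2$ and $d=m$, our existence statement is the ham sandwich theorem, whose discrete version is PPA-complete (Filos-Ratsikas and Goldberg, 2019), but the problem may be easier for $d\gg c$. The second is to find an analogue for pairwise equal opportunity, where the set of fair models depends on the target.

## References

- A. Akopyan and R. Karasev (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
- A. Beutel et al. (2019). Fairness in recommendation ranking through pairwise comparisons. *KDD*.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
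- E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- A. Filos-Ratsikas and P. Goldberg (2019). The complexity of splitting necklaces and bisecting ham sandwiches. *STOC*.
- M. Gromov (2003). Isoperimetry of waists and concentration of maps. *GAFA* 13.
- A. Hubard and P. Soberón (2024). Bisecting masses with families of parallel hyperplanes. arXiv:2404.14320.
- C. Jo, J. Sohn and K. Lee (2022). Breaking fair binary classification with optimal flipping attacks. arXiv:2204.05472.
- N. Kallus and A. Zhou (2019). The fairness of risk scores beyond classification. *NeurIPS*.
- B. Klartag (2017). Convex geometry and waist inequalities. *GAFA* 27.
- M. Kleindessner, S. Samadi, M. B. Zafar, K. Kenthapadi and C. Russell (2022). Pairwise fairness for ordinal regression. *AISTATS*. arXiv:2105.03153.
- T. Le Gouic, J.-M. Loubes and P. Rigollet (2020). Projection to fairness in statistical learning. arXiv:2005.11720.
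- J. Milnor and J. Stasheff (1974). *Characteristic Classes*. Princeton University Press.
- H. Narasimhan, A. Cotter, M. Gupta and S. Wang (2020). Pairwise fairness for ranking and regression. *AAAI*.
- A. H. Stone and J. W. Tukey (1942). Generalized "sandwich" theorems. *Duke Math. J.* 9.
- R. Vogel, A. Bellet and S. Clémençon (2021). Learning fair scoring functions. *AISTATS*.

# APPENDIX

## A PROOFS

### A.1 Basic Facts on Threshold Models

**Lemma 1.** *Let $u,v$ be unit vectors.*

1. *If $f$ has direction $u$, then $D(f,f_u)\le D(f,f_v)$. Hence $D(f_u,f_v)\le2D(f,f_v)$.*
2. *The distribution of $f_w$ in each group is continuous in $w\neq 0$. In a $\kappa$-regular population, $D(f_u,f_v)\le2\kappa k|u-v|$.*
3. *If $f$ is constant on a set $S$ of pooled mass $M\ge3/(2k)$, then $\mathbb E_P[|f-f_v|\mathbb 1_S]\ge kM^2/8$.*
4. *If $d\ge2$ and $P$ is rotation invariant, then the population is $\frac12$-regular and $D(f_u,f_v)\ge k|u-v|/120$.*

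*Proof.* (1) We have $D(f,f')=\sum_jP(\{f>j\}\triangle\{f'>j\})$. The sets $\{f>j\}$ and $\{f_u>j\}$ are nested. So their symmetric difference has mass $|P[f>j]-(1-j/k)|$, which is at most $P(\{f>j\}\triangle\{f_v>j\})$.

(2) Apply (1) to the model $f$ with direction $u$ and the thresholds of $f_v$. Regularity gives $D(f,f_v)\le\kappa k|u-v|$. Without regularity, $D(f,f_v)\to0$ as $u\to v$, because hyperplanes are null sets. Each $P_a$ is bounded by a multiple of $P$, so continuity follows.

(3) Each value of $f_v$ has mass $1/k$. So the expectation is at least $\sum_{i\ge1}(M-\frac{2i-1}k)_+\ge\frac{(kM)^2-1}{4k}\ge kM^2/8$.

(4) Let $\alpha$ be the angle between $u$ and $v$, so that $|u-v|\le\alpha\le\frac\pi2|u-v|$. Project $x$ to a plane containing $u,v$ and condition on the radius $\rho$ of the projection. The events $u\cdot x>\theta$ and $v\cdot x>\theta$ are arcs of a common length $\gamma$. Their symmetric difference has probability $\min\{\alpha,\gamma,2\pi-\gamma\}/\pi$, which gives regularity.

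If $\rho\ge\sqrt2|\theta|$, this probability is at least $\alpha/(2\pi)$. Otherwise $|u\cdot x|\le|\theta|$ has conditional probability at least $1/2$. For the thresholds $\theta_j$ shared by $f_u$ and $f_v$, we get $P[\rho<\sqrt2|\theta_j|]\le2|1-2j/k|$. This is at most $2/3$ for the at least $k/6$ integers $j\in[k/3,2k/3]$. Thus $D(f_u,f_v)\ge k\alpha/(36\pi)$. ∎

### A.2 Proof of Theorem 2

We use two standard results.

- A standard Gaussian conditioned on a nonempty open convex set has covariance at most $I$ (Brascamp and Lieb, 1976).
- Consider a vector bundle over a closed manifold, with rank equal to the dimension. If some smooth section has exactly one zero and that zero is nondegenerate, then every continuous section has a zero. Indeed, the top Stiefel–Whitney class is then nonzero (Milnor and Stasheff, 1974).

If $(y,L)$ is a zero of (2), so is $(-y,\tau L)$. The unique zero is therefore of the form $(0,L_0)$. Nondegeneracy gives $\dim W/L=r+\dim\mathcal L$.

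**Step 1: Partitions.** Fix $N\ge2$. Let $U_0,\dots,U_T$ list the coordinate subspaces of dimension $r+1$, each $N$ times, and identify each with $\mathbb R^{r+1}$. Consider the binary tree of words $s$ in the letters $\pm$ of length at most $T$. It has $n=2^T$ leaves and $n-1$ inner nodes.

A *configuration* $u\in(S^r)^n$ consists of a unit vector $u_*\in U_0$ and a unit vector $u_s\in U_{|s|+1}$ for each inner node $s$. It defines cells and barycenters by
$$K_\emptyset=\{x:u_*\cdot x>0\},\qquad g_s=\mathbb E[g\mid g\in K_s],\qquad K_{s\pm}=\{x\in K_s:\pm u_s\cdot(x-g_s)>0\}.$$
By induction, each $K_s$ is open, convex and nonempty, and it contains $g_s$. In particular $g_s\ne0$. By induction and dominated convergence, $g_s$ is continuous in $u$.

**Step 2: Some configuration has $g_\ell\in Z$ for all leaves $\ell$.** On $\mathcal M=(S^r)^n\times\mathcal L^n$, consider the bundle with fiber $\bigoplus_\ell W/L_\ell$. Its rank equals $\dim\mathcal M$. The group $\Gamma=\operatorname{Aut}(\text{tree})\times\mathbb Z_2$, of order $2^n$, acts on it as follows.

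- An automorphism $\gamma$ fixes $u_*$ and sets $(\gamma u)_{\gamma s}=\pm u_s$, with a minus sign exactly when $\gamma(s+)=(\gamma s)-$. It permutes the $L_\ell$ and the summands of the fiber as it permutes the leaves. We have $K_{\gamma s}(\gamma u)=K_s(u)$.
- The generator of $\mathbb Z_2$ negates all $n$ unit vectors and applies $\tau$ to every $L_\ell$ and every summand. We have $K_s(-u)=-K_s(u)$.

The action on $\mathcal M$ is free. An element with nontrivial $\mathbb Z_2$ part moves $u_*$. A nontrivial automorphism negates $u_s$ at a highest node $s$ whose children it swaps. So the bundle descends to the closed manifold $\mathcal M/\Gamma$, and so does the equivariant section $(z(g_\ell)\bmod L_\ell)_\ell$.

We compare it with a test section. Write $\bar u$ for the first $r$ coordinates of a vector in $\mathbb R^{r+1}$. For a leaf $\ell=\ell_1\cdots\ell_T$, put
$$y_\ell=\bar u_*+\sum_{t=1}^T\ell_t\,\bar u_{\ell_1\cdots\ell_{t-1}} .$$
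The section $((z_0+Ay_\ell)\bmod L_\ell)_\ell$ is smooth and equivariant. It vanishes exactly when $y_\ell=0$ and $L_\ell=L_0$ for all $\ell$.

The linear map from the $n$ vectors $\bar u$ to the $n$ vectors $y_\ell$ is an unnormalized Haar transform, hence invertible. So at a zero, each unit vector is one of the two poles of its sphere. There are thus $2^n$ zeros, which form one orbit. They are nondegenerate, because the $\bar u$ are local coordinates at the poles and the zero of (2) is nondegenerate.

Therefore the first section also has a zero. At this zero, all $g_\ell$ lie in $Z$. Since $Z=-Z$, so do all $-g_\ell$. In particular $Z\ne\emptyset$.

**Step 3: The cells are nearly $r$-dimensional.** Up to a null set, the cells $\pm K_\ell$ partition $\mathbb R^d$. They arise in rounds $t=0,\dots,T$. In round $t$, every current cell is cut through its barycenter by a hyperplane with a unit normal in $U_t$.

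Let $\mathcal F_t$ record the cell containing $g$ before round $t$, and let $\nu_t$ be the normal used for that cell. Put $b_t=\mathbb E[g\mid\mathcal F_t]$. Let $b=b_{T+1}$, which lies in $Z$, and let $Q=\operatorname{Cov}(g\mid\mathcal F_{T+1})$, which satisfies $Q\preceq I$.

Martingale increments are orthogonal, so $\sum_t\mathbb E|b_{t+1}-b_t|^2\le d$. Fix a set $S$ of $r+1$ coordinates. There is a round $t$ with $U_t=\mathbb R^S$ and $\mathbb E|b_{t+1}-b_t|^2\le d/N$. Put $\xi=\nu_t\cdot(g-b_t)$. The sign of $\xi$ is $\mathcal F_{t+1}$-measurable, so
$$\mathbb E|\xi|=\mathbb E[\operatorname{sgn}(\xi)\,\nu_t\cdot(b_{t+1}-b_t)]\le\sqrt{d/N}.$$
Jensen's inequality gives $\mathbb E\xi^4\le16\,\mathbb E|g|^4$. By Hölder's inequality,
$$\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}\le\delta_N:=(16\,\mathbb E|g|^4\cdot d/N)^{1/3}.$$

Further conditioning decreases expected variance, so $\mathbb E[\nu_t^\top Q\nu_t]\le\delta_N$. The principal submatrix $Q_{SS}$ has eigenvalues in $[0,1]$, so $\det Q_{SS}\le\nu_t^\top Q\nu_t$. The sum of these minors over $S$ is the elementary symmetric polynomial of degree $r+1$ in the eigenvalues of $Q$. Hence
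$$\mathbb E\,\lambda_{r+1}(Q)^{r+1}\le\binom d{r+1}\delta_N\longrightarrow0\qquad(N\to\infty).$$

**Step 4: Conclusion.** By von Neumann's trace inequality and $Q\preceq I$,
$$\mathbb E|B(g-b)|^2=\mathbb E\operatorname{tr}(B^\top BQ)\le\sum_{i\le r}\lambda_i(B^\top B)+\operatorname{tr}(B^\top B)\,\mathbb E\lambda_{r+1}(Q).$$
Since $b\in Z$, letting $N\to\infty$ proves the theorem. ∎

### A.3 Proof of Theorem 1

**Part (a).** If $d$ is at most the claimed number of eigenvalues, the bound follows from $0\in Z_\varepsilon$. Otherwise it suffices to find a map $z$ as in Theorem 2, of the claimed index, whose set $Z$ is contained in $Z_\varepsilon$. For invertible $\Sigma$, we then apply Theorem 2 to $z(\Sigma^{1/2}\,\cdot)$ with $B=\Sigma^{1/2}$. Singular $\Sigma$ follow by a limit, since the distance function is Lipschitz. The maps below are continuous by Lemma 1(2).

*Exact fairness, $h\ge m$.* Take the odd map $w\mapsto(\Omega_{ab}(f_w))_{a<b}$.

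*Exact fairness, $h<m$.* Let $W=(\mathbb R^{2h})^m$, written as pairs $(E,O)$, and let $\tau(E,O)=(E,-O)$. Let $\mathcal L$ consist of the subspaces $\Lambda^m$ with $\Lambda\subset\mathbb R^{2h}$ Lagrangian. This is a compact manifold without boundary. It is $\tau$-invariant, because $\tau$ negates the symplectic form. Let $z(w)$ be the pair $(E,O)$ of $f_w$. By (1), $Z\subseteq Z_0$.

To compute the index, take
$$z_0=\left(\begin{pmatrix}I_h\\0\end{pmatrix},\,0\right),\qquad A(K,H)=\left(0,\begin{pmatrix}K\\H\end{pmatrix}\right),$$
where $K$ is a skew-symmetric $h\times h$ matrix and $H$ is any $(m-h)\times h$ matrix. The domain of $A$ has dimension $\binom h2+(m-h)h=c$.

Suppose $\Lambda$ contains all rows of $z_0+A(K,H)$. The first $h$ rows span the graph $\{(e,eK)\}$, which must then equal $\Lambda$. This graph is isotropic only if $K$ is symmetric. So $K=0$ and $\Lambda=\mathbb R^h\times\{0\}$, and the remaining rows force $H=0$. Thus (2) has exactly one zero.

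Nearby Lagrangians are the graphs $\{(e,eS)\}$ with $S$ symmetric. Identify $W/\Lambda^m$ with $\mathbb R^{m\times h}$ through $(E,O)\mapsto O-ES$. Then (2) becomes
$$(K,H,S)\mapsto\begin{pmatrix}K-S\\H\end{pmatrix},$$
which is a linear isomorphism. The index is $c$.

*Tolerance $\varepsilon>0$.* Let $n=\lceil1/\varepsilon\rceil$. For a distribution $p$ on $[k]$, let $I_1,\dots,I_h$ be consecutive intervals starting at $0$, of lengths $\mu_1(p),\dots,\mu_h(p)$. Put
$$\psi_p(t)=\sum_{l:\,\mu_l>0}\frac{o_l}{\mu_l}\,\big|I_l\cap[0,t]\big|.$$
Since $|o_l|\le\mu_l$, this is continuous in $p$ and $1$-Lipschitz in $t$. It changes sign when the labels are reversed. So $w\mapsto(\psi_{p_a}(i/n))_{a\in[m],\,i\in[n]}$ is an odd map to $\mathbb R^{mn}$.

At a zero of this map, $|\psi_{p_a}|\le1/(2n)$ on $[0,1]$. Hence all partial sums $o_1(p_a)+\dots+o_l(p_a)$ have absolute value at most $1/(2n)$. The sequence $e_l(p_b)$ is non-increasing and lies in $[0,1]$. Summation by parts gives $|o(p_a)\cdot e(p_b)|\le1/(2n)$, and (1) gives $|\Omega_{ab}|\le1/n\le\varepsilon$. Together with $Z_0\subseteq Z_\varepsilon$, this proves the claim for $c_\varepsilon$.

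**Part (b).** Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$ in any dimension. Give the groups equal weights and densities $\varphi_1+V_a+Y_a$, where
$$V_a\in\operatorname{span}\{\varphi_\sigma-\varphi_1:0<\sigma<1\},\qquad Y_a\in\operatorname{span}\{x_i\varphi_\sigma(x):i\in[d],\ 0<\sigma<1\},$$
and $\sum_aV_a=\sum_aY_a=0$. These functions integrate to zero and are bounded in absolute value by multiples of $\varphi_1$. So we obtain probability densities after scaling them down, and $P=N(0,I)$.

For unit $w$, the thresholds of $f_w$ are the standard normal quantiles. Under $x\mapsto w\cdot x$, the function $\varphi_\sigma$ has marginal $\varphi_\sigma(s)$, and $x_i\varphi_\sigma(x)$ has marginal $w_i\,s\varphi_\sigma(s)$. So $E$ depends only on the $V_a$ and not on $w$, while $O$ depends only on the $Y_a$ and is linear in $w$.

Uniqueness of Laplace transforms gives the following fact.

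> (L) A bounded function on $(0,\infty)$ that is orthogonal to all $\varphi_\sigma(s)$, or to all $s\varphi_\sigma(s)$, for $0<\sigma<1$, vanishes almost everywhere.

Apply (L) to step functions with steps at the positive thresholds. It shows that, before scaling:

- the $V_a$ can shift the $p_a$ by arbitrary reversal-symmetric vectors of total mass zero whose sum over $a$ is zero;
- the $Y_a$ can realize any linear map $w\mapsto O(w)$ whose values have zero column sums.

The map $e$ sends the reversal-symmetric vectors onto $\mathbb R^h$, because it is triangular in the $\mu_l$. Also, $e$ of the uniform distribution is nonzero, and it is the average row of $E$. We can therefore fix small $V_a$, with $\varphi_1+V_a\ge\varphi_1/2$, such that $E$ has rank $\rho=\min\{m,h\}$.

The image of $\mathcal T:O\mapsto OE^\top-EO^\top$ consists of the skew forms that vanish on the orthogonal complement of the column space of $E$. Its dimension is $\binom m2-\binom{m-\rho}2=c$. Restricting $\mathcal T$ to matrices with zero column sums does not shrink the image. Indeed, $\mathcal T(ES)=0$ for symmetric $S$, and $\mathbf 1^\top ES$ can be any row vector because $\mathbf 1^\top E\ne0$.

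Hence we can choose $O(w)$ so that the linear map $w\mapsto\mathcal T(O(w))$ has kernel $U$. Scaling down the $Y_a$ does not change this kernel. By (1), $Z_0=U$.

For sharpness, take $U=\{0\}$ if $d\le c$. Otherwise take the orthogonal complement of $c$ leading eigenvectors of $\Sigma$. ∎

### A.4 Proof of Theorem 3

**Upper Bound.** A constant predictor gives $\operatorname{price}_\varepsilon\le k$.

Put $c_0=c$. Then $c_\varepsilon\le2m\min\{m,k,1/\varepsilon\}$ for all $\varepsilon\in[0,1/8]$. Suppose $c_\varepsilon<d$, and write $v=g/|g|$. Let $\alpha\le\pi/2$ be the angle from $v$ to a nearest unit vector $u\in Z_\varepsilon$. We have $\operatorname{dist}(g,Z_\varepsilon)=|g|\sin\alpha$, and $|g|$ is independent of $v$. So Theorem 1(a) gives $\mathbb E\sin^2\alpha\le c_\varepsilon/d$. Since $|u-v|\le\sqrt2\sin\alpha$, Lemma 1(2) gives
$$\mathbb E\,D(f_u,f_v)\le3\kappa k\sqrt{c_\varepsilon/d}. \tag{3}$$
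If $c_\varepsilon\ge d$, the constant predictor satisfies the same bound on the price.

It remains to obtain the cube root. Let $k'=\lfloor(d/m)^{1/3}\rfloor$. If $k'<2$, the constant predictor suffices. If $k'>k$, then (3) suffices.

Otherwise, apply (3) with $k'$ labels and $\varepsilon=0$, and denote the two models by $f'_u$ and $f'_v$. Relabel by the strictly increasing map $\iota(i)=\lceil ik/k'\rceil$, which preserves $\Omega$. We have $|\iota(f'_v)-f_v|\le2k/k'$, and $\iota$ is $(2k/k')$-Lipschitz. Therefore
$$\mathbb E\,D(\iota(f'_u),f_v)\le\frac{2k}{k'}+6\kappa k\sqrt{\frac{mk'}d}=O\big(\kappa k(m/d)^{1/3}\big).$$

**Lower Bound.** Put $J=\min\{m,k,1/\varepsilon,(d/m)^{1/3}\}$, so that $\Psi=k\min\{1,\sqrt{mJ/d}\}$.

In both cases below, we specify $P$ as a mixture of centered spherical Gaussians. Groups $2,\dots,m$ are mixtures of spherical Gaussians whose variances are below the largest variance in $P$. Their densities are thus bounded by multiples of the density of $P$. We give each of them weight $\eta$ and let group $1$ be the remainder. For small $\eta$, this defines a population in which $P_1$ is arbitrarily close to $P$ in total variation. It is $\frac12$-regular by Lemma 1(4).

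The constructions have a parameter $R\to\infty$, with $\eta\to0$ sufficiently fast. All $o(1)$ terms are uniform over models and targets. Let $f$ be an $\varepsilon$-fair model with unit direction $w$. By Lemma 1(1) and 1(4),
$$D(f,f_v)\ge k|w-v|/240. \tag{4}$$

*Case 1: $J<256$.* Let $P=N(0,I)$ and $n=\min\{m-1,d\}$. For each $i\in[n]$, include a group with covariance $I/4$ whose mean is $R$ times the $i$-th coordinate vector. Any remaining groups are copies of these.

Suppose $w_i>R^{-1/2}$ for some $i\le n$; the case $w_i<-R^{-1/2}$ is symmetric. With probability $1-o(1)$, the corresponding group scores above $\sqrt R/2$ and group $1$ scores below it. If $j$ is the label given to the score $\sqrt R/2$, then $\varepsilon\ge1-P[f=j]-o(1)$. So $P[f=j]\ge3/4$, and Lemma 1(3) gives $D(f,f_v)\ge k/15$.

Otherwise, (4) gives $D(f,f_v)\ge k|(v_1,\dots,v_n)|/240-o(1)$. This bound therefore holds in both situations. Moreover,
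$$\mathbb E|(v_1,\dots,v_n)|\ge\sqrt n\,\mathbb E|v_1|\ge\sqrt{2n/(\pi d)}.$$
So the expected price is at least a constant times $k\min\{1,\sqrt{m/d}\}$, which is at least $\Psi/16$.

*Case 2: $J\ge256$.* Let $j=\lfloor J/84\rfloor$ and $n=m-1-2j$. Then $n\ge m/2\ge128$ and $nj\le d$. Let $P$ be the uniform mixture of $N(0,R^{2l}I)$ over the *levels* $l=1,\dots,7j$. For $i\in[j]$, *block* $i$ consists of the levels $7i-6,\dots,7i$. In increasing order, their roles are

gap, inner probe, gap, test, gap, outer probe, gap.

Each of the $2j$ probe levels $l$ provides a group $N(0,R^{2l}I)$. The other $n$ groups are *test groups*. Reserve a separate coordinate $(a,i)$ for every test group $a$ and block $i$. Group $a$ is the uniform mixture over $i\in[j]$ of Gaussians with covariance $R^{2l}I$ and mean $R^{l+1/4}$ times the coordinate vector $(a,i)$, where $l=7i-3$.

Let $B_l=(R^{l-1/2},R^{l+1/2})$. Under every component at level $l$, the score has absolute value in $B_l$ with probability $1-o(1)$. For a probe, the sign of the score has mean $0$. For the $i$-th component of test group $a$, it has mean
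$$\beta_{a,i}=2\Phi(R^{1/4}w_{a,i})-1,$$
where $\Phi$ is the normal distribution function.

Call a block *good* if, for each of its four gap levels $l$, the model $f$ has a threshold in $B_l$ and a threshold in $-B_l$.

If a block is not good, then $f$ is constant on a band $\{\pm w\cdot x\in B_l\}$ of mass at least $1/(21j)\ge4/k$. These bands are disjoint. So if at least $j/2$ blocks are not good, Lemma 1(1) and 1(3) give
$$D(f,f_v)\ge D(f,f_w)\ge \frac j2\cdot\frac{k}{8(21j)^2}=\frac{k}{7056\,j}. \tag{5}$$

Now let block $i$ be good. Up to probability $o(1)$, comparing the labels of a test component and a probe of block $i$ is the same as comparing their scores, since a gap of block $i$ lies between their levels. The comparison is decided by the sign of the score at the higher level. Components outside block $i$ therefore contribute equally against the two probes. The component in block $i$ contributes $\beta_{a,i}/j$ against the inner probe and $0$ against the outer one. Thus
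$$\Omega_{a,\text{inner}}-\Omega_{a,\text{outer}}=\beta_{a,i}/j+o(1).$$
It follows that $|\beta_{a,i}|\le2\varepsilon j+o(1)\le1/2$, so $|w_{a,i}|\le R^{-1/4}$ for every test group $a$.

Write $v=g/|g|$. By Chebyshev's inequality, $\mathbb P[\sum_ag_{a,i}^2<n/2]\le8/n\le1/16$ for each $i$. By Markov's inequality, with probability at least $1/2$ this happens for at most $j/4$ blocks and also $|g|^2\le4d$. On that event, if more than $j/2$ blocks are good, then
$$|w-v|\ge\sqrt{nj/(32d)}-o(1).$$
Combining this with (4) and (5), the expected price is at least a constant times $k\min\{1/j,\sqrt{mj/d}\}$. Since $j^3\le d/m$, the minimum is its second term. Since $j\ge J/168$, the bound is at least a constant times $\Psi$. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Use the densities from the proof of Theorem 1(b). For unit $w$ and $s>0$, let $e_a(s)=P_a[|w\cdot x|<s]$. Let $o_a(s)$ be the density of $w\cdot x$ in group $a$ at $s$ minus its density at $-s$. The argument for (1) shows that the score has $\Omega=O-O^\top$, where now $O_{ab}=\int_0^\infty o_ae_b$.

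Take $V_a=t(\varphi_{\sigma_a}-\varphi_1)$ for $a<m$, with distinct $\sigma_a$ and small $t>0$, and $V_m=-\sum_{a<m}V_a$. Then $e_1,\dots,e_m$ are linearly independent and do not depend on $w$. By (L), $O$ can be any linear function of $w$ with zero column sums, up to scaling. As before, with $E=I$, every skew matrix equals $O-O^\top$ for such an $O$. So we can arrange that $w\mapsto\Omega$ has kernel $U$. ∎

**Proposition 2.** In the first case, apply Theorem 2 to the odd map $w\mapsto(o(p_1),\dots,o(p_{m-1}))$. The pooled labels are uniform, so $o(p_m)$ also vanishes at its zeros. There the tuple is palindromic.

In the second case, some defining polynomial does not vanish identically on the affine space spanned by the palindromic tuples. It is then nonzero at palindromic tuples arbitrarily close to the uniform one. The construction for Theorem 1(b) with $Y_a=0$ realizes such a tuple for all $w$ simultaneously. ∎

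### A.6 Proof of Theorem 4

**Part (a).** For $k<12$, the best constant suffices. Otherwise let $s=\lceil\sqrt k\rceil$. Choose a window of $2s+2$ consecutive labels that contains or adjoins the best constant and avoids $1$ and $k$. Round $f_0(x)$ by $O(s)$ to a label $t$ outside the window, using at most $s$ *high* values above it and at most $s$ *low* values below it.

Assign the lower half of the window to the high values and the upper half to the low values. In each half, the lowest label is a *rest label*. The other $s$ labels serve as *mirror labels* for the values of that side, in reversed order. Output $t$ with probability $q$, its mirror label with probability $q$, and the rest label of its side with probability $1-2q$. This is possible because $q\le1/3$.

Consider two inputs with rounded values $t\geq t'$, and the expected sign of the difference of their outputs.

- If $t=t'$, it is $0$ by symmetry.
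- Let $t>t'$ be on the same side. Pairs of outputs of different kinds cancel, because the three kinds are ordered in the same way for both inputs. The remaining pairs contribute $q^2-q^2=0$.
- Let $t$ be high and $t'$ low. There are no ties, and $t'$ wins exactly when both outputs lie in the window. The expected sign is $1-2(1-q)^2=\varepsilon$.

Averaging over inputs gives $|\Omega_{ab}|\le\varepsilon$ for any two groups. The output is within $O(s)$ of $f_0(x)$ with probability $q$, and within $O(s)$ of the best constant otherwise. This gives the bound on the gain.

**Part (b).** Rescale the labels to $[-1,1]$. Take three groups with true labels $-1,0,1$ and weights $\beta,1-2\beta,\beta$, where $\beta$ is small, and let $x$ reveal the group. The perfect predictor has gain $2\beta$, which is $\beta(k-1)$ in the original units. If $X_-,X_0,X_+$ are independent predictions for the three groups, then
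$$G=\beta(\mathbb EX_+-\mathbb EX_-)-(1-2\beta)\mathbb E|X_0|.$$
We may assume $G>0$. Then $\mathbb E|X_0|\le4\beta$, and so $\mathbb P[|X_0|>\sqrt\beta]\le4\sqrt\beta$.

Fairness implies that any group beats any other with probability at most $(1+\varepsilon)/2$. Put $\theta=\frac{1+\varepsilon}{2(1-4\sqrt\beta)}$. For $t\in[\sqrt\beta,1)$, let
$$a=\mathbb P[X_+>t],\quad b=\mathbb P[X_-<-t],\quad a'=\mathbb P[X_->t],\quad b'=\mathbb P[X_+<-t].$$
Comparing with $X_0$ gives $a,b\le\theta$. Comparing $X_+$ with $X_-$ gives $a(1-a')+(1-a-b')b\le\theta$. With $u=a+b\le2\theta$, it follows that $\theta(a'+b')\ge u-u^2/4-\theta$. Hence
$$a+b-a'-b'\le u-(u-u^2/4-\theta)_+/\theta .$$
The right side equals $u$ up to $u_0=2(1-\sqrt{1-\theta})$, and it is convex on $[u_0,2\theta]$. So it is at most $\max\{u_0,3\theta-1\}$. For $\varepsilon\le1/9$, this maximum tends to $2q$ as $\beta\to0$.

Finally, $\mathbb EX_+-\mathbb EX_-=\int_0^1(a+b-a'-b')\,dt$, and the range $t<\sqrt\beta$ contributes at most $2\sqrt\beta$. So $G\le(q+o(1))\cdot2\beta$ as $\beta\to0$, uniformly in $k$. ∎
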